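# The Exact Residual Threshold for Certifiable Point Set Registration with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Semidefinite Programming (SDP) relaxation of Point Set Registration (PSR) is known to be tight when the errors of the optimal solution are small. We determine exactly how large they may be, in terms of two affine invariants of a solution with non-planar views: its relative residual $\rho$, and a spectral gap $\gamma\in(0,1]$ that accounts for missing data.

We give a closed-form curve $\rho^*(\gamma)$, increasing from $0$ to $\sqrt3/2$, such that the SDP certifies every stationary point with $\rho\le\rho^*(\gamma)$. For every fixed $\gamma<1$ and $\rho>\rho^*(\gamma)$ the relaxation can fail, and it is coNP-hard to decide whether a local minimizer obeying these bounds is global. Thus no efficiently checkable certificate improves the curve unless NP = coNP. The hard instances have thin views and many points that are seen only twice.

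Without missing data the two thresholds separate. The relaxation is guaranteed to be tight exactly up to $\rho=\sqrt3/2$. A fully polynomial approximation scheme exists up to $\rho=1$ and, unless P = NP, no further.

## 1. Introduction

Point Set Registration (PSR) asks for rigid transformations that bring several 3D point sets, with known correspondences, into a common frame. Two views can be aligned in closed form [2]. With many views, each observing only part of the scene, one usually runs a local method and then tries to certify its output by Lagrangian duality. In this work we ask how large the residuals may become before this fails, and whether any other efficient method could tolerate more.

Chaudhury *et al.* [4] studied the SDP relaxation of PSR and proved exact recovery for clean data under a rank condition, which is connected to affine rigidity [7]. Singh and Chaudhury [14] showed that tightness then persists under small noise. Related low-noise results appear in [5, 12], and Brynte *et al.* [3] found non-tight instances numerically at high noise. For complete data, Zhang [15] and Ling [10, 11] gave sufficient bounds on the noise relative to a ground truth. For rotation averaging, Eriksson *et al.* [6] bounded the admissible residuals by a spectral property of the camera graph.

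On the negative side, realizing a graph from exact distances is NP-hard [13], and the one-dimensional orthogonal form of registration contains MAX-CUT [4]. These reductions do not locate the residual level at which affinely rigid instances become hard.

The closest work is that of Iglesias, Olsson and Kahl [8]. They compute the dual variable of a stationary point in closed form and derive two sufficient conditions for optimality with missing data. The second compares an error term with the fifth eigenvalue of a noise-free matrix. Their experiments show tightness deteriorating as data go missing and as the scene flattens. To our knowledge, neither the exact residual tolerance of the relaxation nor a matching computational lower bound was known.

We normalize their eigenvalue to a gap $\gamma$ and measure the residuals of each view against the spread of that view. Our contributions are:

- a closed-form residual bound $\rho^*(\gamma)$ under which every stationary point with non-planar views and gap at least $\gamma$ is certified (Theorem 1);
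- a proof that, for every $0<\gamma<1$ and every larger bound, the relaxation can fail and certification is coNP-hard (Theorem 2);
- an approximation scheme for $\rho\le1$ when visibility is dense (Theorem 3), and constructions showing that with complete data $\sqrt3/2$ is optimal for the SDP and, unless P = NP, $1$ is optimal for such schemes (Theorem 4).

As in [8], all bounds concern the residuals of a solution, not the noise relative to a ground truth.

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $A^\dagger$ for the pseudoinverse. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\dots$, and $e_1,e_2,\dots$ are the coordinate vectors. For $L\succeq0$ we put $\|Z\|_L^2=\operatorname{tr}(ZLZ^T)$.

## 2. Problem Statement

There are $n$ points and $m$ views. View $j$ observes the points $i\in\mathcal V_j$ at local coordinates $x_{i,j}\in\mathbb R^3$. We minimize

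$$\sum_j\sum_{i\in\mathcal V_j}|y_i-R_jx_{i,j}-t_j|^2\tag{1}$$

over positions $y_i$, translations $t_j$ and rotations $R_j\in SO(3)$.

Let $\Theta_j$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are supported on $\mathcal V_j$ and sum to zero. Let $X_j=X_j\Theta_j\in\mathbb R^{3\times n}$ hold the centered observations of view $j$. Stack the $X_j$ vertically into $X$, and put $R=[R_1\cdots R_m]$ and $L=\sum_j\Theta_j$. We assume connected visibility, so that $\ker L$ consists of the constant vectors.

After eliminating translations, the cost of a scene $Z\in\mathbb R^{3\times n}$ is

$$\sum_j\|Z\Theta_j-R_jX_j\|^2=f(R)+\|Z-Y\|_L^2,\qquad Y=RXL^\dagger,\tag{2}$$

where

$$f(R)=\|X\|^2-\|Y\|_L^2=\|X\|^2+\operatorname{tr}(RMR^T),\qquad M=-XL^\dagger X^T.$$

The primal problem is to find $f^*=\min\{f(R):R\in SO(3)^m\}$.

Given $R$, let $Y_j=Y\Theta_j$ be the part of the scene in view $j$, and let $E_j=R_jX_j-Y_j$ be the residual. Let $\Pi_j$ be the orthogonal projection onto the row space of $Y_j$. We say that $R$ has *relative residual at most $\rho$* if

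$$E_jE_j^T\preceq\rho^2\,Y_jY_j^T\quad\text{for all }j,\tag{3}$$

and that it has *gap at least $\gamma$* if

$$z^T\Big(L-\sum_j\Pi_j\Big)z\ \ge\ \gamma\,z^TLz\quad\text{whenever }YLz=0.\tag{4}$$

We call $R$ **$(\gamma,\rho)$-regular** if (3) and (4) hold and every $Y_j$ has rank 3.

Condition (3) says that, in every view and direction, the standard deviation of the residuals is at most $\rho$ times that of the scene. The matrix in (4) is the noise-free matrix of [8, Theorem 2], and the gap is its fifth eigenvalue measured relative to $L$. Both conditions are unchanged when one invertible linear map is applied to all the aligned data $R_jX_j$.

By an *approximation scheme* we mean an algorithm that returns $\hat R$ with $f(\hat R)\le f^*+\varepsilon\|X\|^2$ in time polynomial in the input size and $1/\varepsilon$. Under (3) we have $\|X\|^2\le(1+\rho^2)\|Y\|_L^2$. Hence, for a bounded residual at the optimum, this is the usual fully polynomial scheme for the objective $\operatorname{tr}(RMR^T)$ of [8].

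## 3. Duality and Optimality Conditions

### 3.1. The Relaxation and Its Certificate

The relaxation minimizes $\|X\|^2+\operatorname{tr}(MG)$ over matrices $G\succeq0$ with diagonal blocks $I_3$. Equivalently, it solves (1) in $\mathbb R^d$ for arbitrary $d\geq 3$, with each $R_j$ replaced by a $d\times3$ matrix with orthonormal columns. It is *tight* if its value is $f^*$.

A feasible $R$ is a stationary (KKT) point exactly when all the matrices $C_j=R_jX_jY^T$ are symmetric. Its multiplier is $\Lambda=\operatorname{diag}(R_j^TC_jR_j)$. This is the only block diagonal matrix for which $M_\Lambda=M+\Lambda$ satisfies $M_\Lambda R^T=0$.

For feasible $G$, the objective exceeds $f(R)$ by $\operatorname{tr}(M_\Lambda G)$. So $M_\Lambda\succeq0$ makes $R^TR$ optimal. If moreover $\dim\ker M_\Lambda=3$, every optimal $G$ has the form $R^TSR$, and its diagonal blocks force $S=I$. Conversely, suppose $R^TR$ is optimal. A dual optimum exists because $G=I$ is strictly feasible, and complementary slackness identifies it with $\Lambda$. We have recalled the following standard fact [8, 14].

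**Lemma 1.** *For a KKT point $R$, the matrix $R^TR$ solves the SDP if and only if $M_\Lambda\succeq0$. In that case $R$ is globally optimal. If also $\dim\ker M_\Lambda=3$, the SDP solution is unique.*

### 3.2. The Certificate as a Quadratic Form

Following the Schur complement formulation of [8, Section 5], define for $z\in\mathbb R^n$ and $r_1,\dots,r_m\in\mathbb R^3$

$$Q(z,r)=\sum_j\Big(|\Theta_jz|^2-2r_j^TR_jX_jz+r_j^TC_jr_j\Big).\tag{5}$$

Minimizing over $z$ gives $r^TD_RM_\Lambda D_R^Tr$, where $D_R=\operatorname{diag}(R_j)$. Since $YL=RX$ and $C_j$ is symmetric, the gradient of $Q$ vanishes at $z=Y^Tc$, $r_j=c$, for every $c\in\mathbb R^3$. Finally, $\sum_j\operatorname{tr}C_j=\|Y\|_L^2=\|X\|^2-f(R)$. These three observations give, in order, the three parts of the next lemma.

**Lemma 2.** *Let $R$ be a KKT point.*

1. *$M_\Lambda\succeq0$ if and only if $Q\ge0$.*
2. *$Q$ is unchanged by the shift $z\mapsto z+Y^Tc$, $r_j\mapsto r_j+c$.*
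3. *Let $Z\in\mathbb R^{d\times n}$, and let each $O_j\in\mathbb R^{d\times3}$ have orthonormal columns. Then*
$$\sum_j\|Z\Theta_j-O_jX_j\|^2-f(R)=\sum_{k=1}^dQ(z^k,r^k),$$
*where $z^k$ and $r^k_j$ are the transposed $k$th rows of $Z$ and $O_jR_j^T$.*

## 4. Residual Analysis of $M_\Lambda$

In this section we derive the sufficient condition. Let $R$ be a $(\gamma,\rho)$-regular KKT point with $0<\gamma\le1$.

### 4.1. Separating the Scene from the Residuals

Put $z_j=\Theta_jz$ and $v_j=Y_j^Tr_j$. Substituting $R_jX_j=Y_j+E_j$ and $C_j=(Y_j+E_j)Y_j^T$ into (5) gives

$$Q=\sum_j\Big(|z_j-v_j|^2-\langle E_j^Tr_j,\,2z_j-v_j\rangle\Big).\tag{6}$$

By Lemma 2 we may assume $YLz=0$. Let $\mathbf z$ and $\mathbf v$ be the concatenations of the $z_j$ and of the $v_j$. Condition (4) reads $\sum_j|\Pi_jz|^2\le(1-\gamma)|\mathbf z|^2$. Since $v_j=\Pi_jv_j$, it follows that

$$\langle\mathbf z,\mathbf v\rangle\le\sqrt{1-\gamma}\;|\mathbf z||\mathbf v|.\tag{7}$$

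By (3) we have $|E_j^Tr_j|\le\rho|v_j|$. For any $s>0$, the inner product in (6) is therefore at most $\frac{\rho^2}{2s}|v_j|^2+\frac s2|2z_j-v_j|^2$. Hence

$$Q\ge(1-2s)|\mathbf z|^2-2(1-s)\langle\mathbf z,\mathbf v\rangle+\Big(1-\frac s2-\frac{\rho^2}{2s}\Big)|\mathbf v|^2.\tag{8}$$

### 4.2. Completing the Square

Let $\Delta=(1-2s)^2+s$. The function $s/\Delta=1/(1/s-3+4s)$ increases from $0$ to $1$ on $(0,\frac12]$. Choose $s$ in this interval with $s/\Delta=\gamma$, and define $\rho^*(\gamma)^2=s^2(1+s)/\Delta$. Explicitly,

$$\boxed{\ \rho^*(\gamma)=\sqrt{\gamma\,s(1+s)},\qquad s=\frac{2\gamma}{1+3\gamma+\sqrt{(1-\gamma)(1+7\gamma)}}\ }\tag{9}$$

The function $\rho^*$ is continuous and increasing. Direct expansion shows that

$$1-\gamma=\frac{(1-2s)^2}{\Delta},\qquad 1-\frac s2-\frac{\rho^*(\gamma)^2}{2s}=\frac{(1-2s)(1-s)^2}{\Delta}.$$

Inserting these identities and (7) into (8) yields

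$$Q\ge(1-2s)\Big(|\mathbf z|-\frac{1-s}{\sqrt\Delta}|\mathbf v|\Big)^2+\frac{\rho^*(\gamma)^2-\rho^2}{2s}\,|\mathbf v|^2.$$

Thus $Q\ge0$ if $\rho\le\rho^*(\gamma)$. If $\rho<\rho^*(\gamma)$, then $Q=0$ forces $\mathbf v=0$, and so $r=0$ because each $Y_j$ has rank 3. In that case only the shifts of Lemma 2 contribute to $\ker M_\Lambda$. Lemma 1 now gives our first result.

**Theorem 1.** *Let $0<\gamma\le1$, and let $R$ be a $(\gamma,\rho)$-regular KKT point. If $\rho\le\rho^*(\gamma)$, then $R$ is globally optimal and the relaxation is tight. If $\rho<\rho^*(\gamma)$, then $R^TR$ is the only solution of the SDP.*

**No missing data case.** Here $Y_j=Y$ and $YL=mY$, so $YLz=0$ implies $\Pi_jz=0$. The gap is therefore $1$, and $s=\frac12$.

**Corollary 1.1 (No Missing Data).** *With complete data, a KKT point is globally optimal with no duality gap if $Y$ has rank 3 and $E_jE_j^T\preceq\frac34YY^T$ for all $j$.*

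### 4.3. Interpretation

The threshold involves neither $m$, $n$ nor the condition number of the scene. For small gaps, $\rho^*(\gamma)=\gamma-\gamma^2+O(\gamma^3)$. Some values are listed below.

| $\gamma$ | $0.1$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|
| $\rho^*(\gamma)$ | $\approx0.092$ | $\sqrt{5/32}$ | $1/\sqrt3$ | $\sqrt3/2$ |

## 5. Hardness Above the Threshold

Fix $0<\gamma<1$ and $\rho>\rho^*(\gamma)$. We reduce MAX-CUT to PSR while keeping all global minimizers $(\gamma,\rho)$-regular. The building block is a pair of views that push against a shared point, which then escapes either upward or downward. This is a registration version of the classical von Mises two-bar truss.

Throughout the section, the positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\gamma$ and $\rho$. We first allow points and views to carry weights, which multiply their terms in (1). The weights are removed in Section 5.5.

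### 5.1. A Bistable Pair of Views

A *gadget* has two views, indexed by $\sigma=\pm1$. Its parameters are $a,b,\alpha,\beta>0$, $0<\tau<1$ and $0<\theta<\pi/2$, related by

$$a\alpha+b\beta+\tau^2=\alpha^2\cos\theta.\tag{10}$$

View $\sigma$ sees six *pins* of its own, each of weight $\frac12$. Their nominal positions are $-\sigma ae_1+\{\pm be_1,\pm e_2,\pm\tau e_3\}$, and their corresponding local coordinates are $\{\pm\beta e_1,\pm e_2,\pm\tau e_3\}$. Both views also see one *hinge* point of weight $\frac32$, at local coordinate $\sigma\alpha e_1$.

The state of the gadget is $x=(R_+,R_-,t_+,t_-,p)$, where $p$ is the position of the hinge. We regard $x$ as a Euclidean vector. Put $q_\sigma=R_\sigma e_1$ and $\bar q=(q_++q_-)/2$. With the pins at their nominal positions, the cost is

$$g(x)=\sum_\sigma\Big(3|t_\sigma+\sigma ae_1|^2+\tfrac32|p-t_\sigma-\sigma\alpha q_\sigma|^2+|be_1-\beta q_\sigma|^2+|e_2-R_\sigma e_2|^2+\tau^2|e_3-R_\sigma e_3|^2\Big).$$

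For fixed rotations, the first two terms form a quadratic function of $(t_+,t_-,p)$ with constant positive definite Hessian. Its minimum is $2|ae_1-\alpha\bar q|^2$, attained at

$$p=\tfrac\alpha2(q_+-q_-),\qquad t_\sigma=-\tfrac\sigma3(2ae_1+\alpha\bar q).\tag{11}$$

For a rotation $U$, let $\varphi(U)=1+U_{11}-U_{22}-U_{33}$. This is nonnegative, because $U\operatorname{diag}(1,-1,-1)$ is a rotation and so has trace at least $-1$. It vanishes when $Ue_2=e_2$. Using (10), the cost at (11) equals a constant plus

$$2\alpha^2|\bar q-\cos\theta\,e_1|^2+\sum_\sigma\Big((1-\tau^2)|e_2-R_\sigma e_2|^2+2\tau^2\varphi(R_\sigma)\Big).$$

Hence $g$ has exactly two minimizers, which we call the *wells*. The well $x^\uparrow$ is given by (11) together with

$$R_\sigma e_2=e_2,\qquad q_\sigma=\cos\theta\,e_1+\sigma\sin\theta\,e_3.$$

The well $x^\downarrow$ is obtained by replacing $\theta$ with $-\theta$.

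At both wells the map $(R_+,R_-)\mapsto(R_+e_2,R_-e_2,\bar q)$ has injective differential. Indeed, infinitesimal rotations about $e_2$ move $q_+$ and $q_-$ in independent directions, as $\sin2\theta\ne0$. Compactness of $SO(3)^2$ and the positive definite Hessian in $(t_+,t_-,p)$ now give global quadratic growth.

**Lemma 3.** *The two wells have the same translations $t_\sigma$. Every state satisfies $g(x)-\min g\ge c\operatorname{dist}(x,\{x^\uparrow,x^\downarrow\})^2$.*

### 5.2. Placing the Gadget at the Threshold

The *scatter* of vectors $u_i$ with weights $\mu_i$ is $\sum_i\mu_i(u_i-\bar u)(u_i-\bar u)^T$, where $\bar u$ is their weighted mean. For a function $z$ on the points of a view, let $\operatorname{Var}(z)$ be its squared weighted distance from the constants. Let $\operatorname{Res}(z)$ be its squared weighted distance from the affine functions of the positions $y_i$. For unit weights these are $z^T\Theta_jz$ and $z^T(\Theta_j-\Pi_j)z$.

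Choose $s\in(0,\frac12)$ with $\sqrt s$ rational such that $\gamma_0=s/\Delta$ satisfies $\gamma_0>\gamma$ and $\rho^*(\gamma_0)<\rho$. Set

$$a=1-2s,\qquad b=\sqrt s,\qquad\alpha=1-s,$$

and let (10) determine $\beta$. Note that $a^2+b^2=\Delta$.

Consider first the limit $\theta=0$, in which $R_\sigma=I$ and $p=0$. In either view, the positions and the residuals have scatters

$$\operatorname{diag}(\Delta,1,\tau^2)\qquad\text{and}\qquad\operatorname{diag}\big((\alpha-a)^2+(\beta-b)^2,0,0\big).$$

As $\tau\to0$ we have $\beta\to(1-s)\sqrt s$. The ratio of the first entries therefore tends to $(s^2+s^3)/\Delta=\rho^*(\gamma_0)^2<\rho^2$. Moreover, the indicator of the hinge has $\operatorname{Var}=1$ and $\operatorname{Res}=1-a^2/\Delta=\gamma_0$.

Fix a small rational $\tau>0$, and after that a sufficiently small $\theta>0$ with rational sine and cosine. By continuity, in both wells and both views:

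- the residual scatter is strictly less than $\rho^2$ times the position scatter;
- the hinge indicator has $\operatorname{Res}>\gamma_1$, for some fixed $\gamma_1\in(\gamma,1)$.

We need these properties to survive a perturbation. Call a view *$\delta$-close* if its gadget's state is within $\delta$ of a well and its pins are within $\delta$ of their nominal positions. Such a view may also see any number of extra points of total weight at most $\delta$, with local coordinates of norm 1 and positions of norm at most 3. Both scatters then change by $O(\delta)$, so the first property persists for small $\delta$.

For the second, let $z$ vanish on the six pins and satisfy $\sum_i\mu_iz_i^2=1$. Let $z_h$ be its value at the hinge, and let $\xi$ be the contribution of the extra points to $\sum_i\mu_iz_i^2$. With $\tilde y_i=(1,y_i^T)^T$, we have

$$\operatorname{Res}(z)=1-w^T\Sigma^{-1}w,\qquad w=\sum_i\mu_iz_i\tilde y_i,\qquad\Sigma=\sum_i\mu_i\tilde y_i\tilde y_i^T.$$

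The same formula with $\tilde y_i=1$ gives $\operatorname{Var}(z)$. The extra points contribute $O(\sqrt\delta)$ to $w$, by Cauchy–Schwarz, and $O(\delta)$ to $\Sigma$. Therefore

$$\operatorname{Res}(z)=K z_h^2+\xi+O(\sqrt\delta),\qquad\operatorname{Var}(z)=z_h^2+\xi+O(\sqrt\delta),$$

where $K\in(\gamma_1,1]$ is the unperturbed value of $\operatorname{Res}$ for the hinge indicator. Since $z_h^2+\xi\ge\frac23$, we get $\operatorname{Res}(z)\ge\gamma_1\operatorname{Var}(z)$ for small $\delta$.

For general $z$, let $P=\sum\mu_iz_i^2$, summed over the six pins. Both $\sqrt{\operatorname{Res}}$ and $\sqrt{\operatorname{Var}}$ are seminorms bounded by the weighted norm. Splitting off the values at the pins gives $\sqrt{\gamma_1\operatorname{Var}(z)}\le\sqrt{\operatorname{Res}(z)}+2\sqrt P$. Squaring gives $\gamma_1\operatorname{Var}(z)\le(\gamma_1/\gamma)\operatorname{Res}(z)+CP$.

**Lemma 4.** *There is a constant $\delta>0$ such that every $\delta$-close view has nonsingular position scatter and residual scatter at most $\rho^2$ times its position scatter. Moreover, for all $z$,*

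$$\operatorname{Res}(z)\ge\gamma\operatorname{Var}(z)-C\sum_{\text{six pins}}\mu_iz_i^2.$$

### 5.3. Coupling the Gadgets

It is NP-complete to decide whether a graph $\Gamma$ with $n_\Gamma$ vertices and $m_\Gamma\ge1$ edges has a cut with at least $\nu$ edges, where $1\le\nu\le m_\Gamma$ [9]. Add two vertices $u,v$, making $N=n_\Gamma+2$ in total. Define symmetric weights $J$ as follows, with all others zero:

- $J_{kl}=-4$ on the edges of $\Gamma$;
- $J_{ku}=J_{kv}=4m_\Gamma$ for every vertex $k$ of $\Gamma$;
- $J_{uv}=4\nu-2-4m_\Gamma n_\Gamma$.

For a vertex set $S$, let $H(S)$ be the total weight of the pairs separated by $S$, plus 1 if $v\in S$. If $S$ separates $u$ from $v$, then

$$H(S)=4\big(\nu-\operatorname{cut}_\Gamma(S)\big)-2+[v\in S].$$

If $S$ contains every vertex, then $H(S)=1$. Any other nonempty $S$ separates some vertex from both $u$ and $v$, so $H(S)\ge4m_\Gamma$. Consequently, if the desired cut exists, some $S$ has $H(S)\le-1$. Otherwise $H(S)\ge1$ for all $S\ne\emptyset$.

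For a sufficiently large integer constant $\kappa$, put

$$A=N+\sum_{k<l}|J_{kl}|,\qquad\omega=\frac1{\kappa A^3},\qquad W=(A/\omega)^2.$$

Take one gadget for each of the $N$ vertices. Each has its own hinge, and all share the same twelve pins. Let $x=(x_1,\dots,x_N)$ be the joint state. Let $x^S$ have the gadgets in $S$ at $x^\downarrow$ and the others at $x^\uparrow$, and set $x^0=x^\emptyset$. We write $t_k,q_k$ for the vectors $t_+,q_+$ of gadget $k$, and $t^\uparrow,q^\uparrow$ for their values at $x^\uparrow$. Three more ingredients complete the instance.

*Links.* For each pair $k<l$ with $J_{kl}\ne0$, add two points of weight $\omega|J_{kl}|$, seen only by the $+$ views of gadgets $k$ and $l$. Their local coordinates are $\pm e_1$ in the first view and $\pm\operatorname{sign}(J_{kl})e_1$ in the second. Each is optimally placed at the midpoint of its two transformed observations. Together they then cost

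$$\omega|J_{kl}|\big(|t_k-t_l|^2+|q_k-\operatorname{sign}(J_{kl})q_l|^2\big)=\omega\big(|J_{kl}||t_k-t_l|^2+J_{kl}|q_k-q_l|^2\big)+\text{const}.$$

*Marker.* Add a thirteenth pin of weight $\omega$ and nominal position $t^\uparrow+q^\uparrow$. The $+$ view of gadget $v$ sees it at local coordinate $e_1$.

*Ground.* Let $\bar y_i$ be the nominal position of pin $i$, and let $N_i\le N$ be the number of gadget views that see it. Let $F_i(x)$ be the sum of $R_jx_{i,j}+t_j-\bar y_i$ over those views. Add a view of weight $W$ that sees each of the thirteen pins at local coordinate $\bar y_i-F_i(x^0)/W$.

### 5.4. Analysis of the Coupled Instance

Fix the global frame by giving the ground view the identity pose. Completing a square shows that pin $i$ is optimally placed at

$$y_i=\bar y_i+\frac{F_i(x)-F_i(x^0)}{N_i+W}.\tag{12}$$

Let $\Phi(x)$ be the cost after minimizing over pins and link points. Then

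$$\Phi(x)-\Phi(x^0)=\sum_k\big(g(x_k)-\min g\big)+\Psi(x-x^0),$$

where

$$\Psi=\omega\sum_{k<l}\big(|J_{kl}||t_k-t_l|^2+J_{kl}|q_k-q_l|^2\big)+\omega|t_v+q_v-t^\uparrow-q^\uparrow|^2-\sum_i\mu_i\frac{|F_i(x)-F_i(x^0)|^2}{N_i+W}.$$

The function $\Psi$ is a homogeneous quadratic form in $x-x^0$. Since $|F_i(x)-F_i(x^0)|^2\le CN|x-x^0|^2$, its operator norm is at most $C\omega A$.

Put $\eta=\omega\sin^2\theta$. The two wells have equal translations, and their vectors $q_+$ are at distance $2\sin\theta$. Also $|x^S-x^0|\le C\sqrt N$ and $N^2/W\le\omega^2$. Hence

$$4\eta H(S)-C\omega^2\le\Phi(x^S)-\Phi(x^0)\le4\eta H(S).\tag{13}$$

For an arbitrary state $x$, choose a nearest $x^S$ and let $D=|x-x^S|$. By Lemma 3,

$$\Phi(x)-\Phi(x^0)\ge cD^2+4\eta H(S)-C\omega^2-C\omega A\big(\sqrt N D+D^2\big).$$

We have $C\omega A\sqrt ND\le cD^2/4+O(\omega^2A^3)$ and $\omega^2A^3=\omega/\kappa$. For $S=\emptyset$ we can simply use $|\Psi|\le C\omega AD^2$. So for large $\kappa$,

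$$\Phi(x)-\Phi(x^0)\ge\begin{cases}\frac c2D^2,&S=\emptyset,\\[2pt]\frac c2D^2+\eta\,(4H(S)-1),&S\ne\emptyset.\end{cases}\tag{14}$$

**Optimality.** By (14), $x^0$ is always a strict local minimizer. It is the unique global minimizer if the desired cut does not exist. If the cut exists, (13) gives $\min\Phi\le\Phi(x^0)-4\eta$.

**Residuals.** Let $x$ be $x^0$ or any global minimizer. Since $|H|\le A$, (14) gives $D^2=O(\omega A)=O(1/\kappa)$. By (12), the pins are within $O(N/W)$ of their nominal positions. The links and the marker have total weight at most $2\omega A$. Their positions have norm at most 3, since $|t^\uparrow|<1$.

For large $\kappa$, every gadget view is therefore $\delta$-close, and Lemma 4 applies. The ground view has residuals $O(N/W)$ and position scatter at least $cI$. So all views have rank 3 and satisfy (3).

**Gap.** At the same state, let $z$ be a function on the points with $YLz=0$. Subtract from $z$ its best affine fit on the ground view. This leaves the total $\operatorname{Res}$ unchanged. It cannot decrease the total $\operatorname{Var}$, which is $z^TLz$, because $z$ was $L$-orthogonal to the affine functions. It thus suffices to prove the inequality in (4) for the new $z$.

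Let $P=\sum\mu_iz_i^2$, now summed over all thirteen pins. The ground view contributes exactly $WP$ to both totals. By Lemma 4,

$$\text{total}\operatorname{Res}-\gamma\cdot\text{total}\operatorname{Var}\ \ge\ \big((1-\gamma)W-CN\big)P\ \ge\ 0.$$

**Failure of tightness.** Start from $x^0$ and move into $\mathbb R^4$. Keep the ground, the pins and the translations. Replace each $R_\sigma$ by $[\cos\theta\,e_1+\sigma\sin\theta\,e_4,\ e_2,\ e_3]$, move each hinge to $\alpha\sin\theta\,e_4$, and place the link points at midpoints.

The terms with factor $\tau^2$ vanish, which saves $4N\tau^2(1-\cos\theta)$. The marker costs an additional $2\eta$, and all other terms are unchanged. On the other hand, (14) gives $\min\Phi\ge\Phi(x^0)-\eta(4A+1)$. Since $\eta A=O(1/\kappa)$, the value of the relaxation is strictly below $\min\Phi$ for large $\kappa$.

### 5.5. Removing the Weights

Multiplying by $2/\omega$ makes all point weights integers. Replace each point by that many copies, and the ground view by $W$ copies. The result is an instance of (1) of polynomial size, with bounded rational coordinates. Let $R^0$ consist of the rotations of $x^0$, with the identity for each ground copy.

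For given poses, all copies of a point have the same optimal position. The cost is then $2/\omega$ times the average of $W$ weighted costs, one for the pose of each ground copy. Thus the optimal value is scaled by $2/\omega$, and strict local minimality up to a common motion is preserved. The positions and translations of $x^0$ are optimal for $R^0$, since (1) is convex in them. The configuration in $\mathbb R^4$ also carries over.

At a global minimizer, each of the $W$ weighted configurations is optimal. Each pin is then the weighted mean of its transformed observations in every one of them. So all ground copies transform the pins identically, and hence have the same pose. All global minimizers therefore come from the weighted instance.

Copying scales both scatters equally, so it preserves (3). To check (4), split $z$ into a part that is constant on the copies of each point and a part that sums to zero on them. The second part does not affect $YLz$, and it adds the same nonnegative amount to $\operatorname{Res}$ and to $\operatorname{Var}$. Hence (4) is preserved as well, and we have proved the main result.

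**Theorem 2.** *Fix $0<\gamma<1$ and $\rho>\rho^*(\gamma)$. From a MAX-CUT instance $(\Gamma,\nu)$ one can compute in polynomial time a PSR instance with bounded rational coordinates, and a rational $R^0\in SO(3)^m$, such that:*

1. *$R^0$ is a local minimizer, strict up to a common rotation;*
2. *$R^0$ and all global minimizers are $(\gamma,\rho)$-regular;*
3. *the relaxation is not tight;*
4. *if $\Gamma$ has no cut with at least $\nu$ edges, then $R^0$ is globally optimal;*
5. *otherwise $f^*\le f(R^0)-c_0$, for a constant $c_0=c_0(\gamma,\rho)>0$.*

Here $c_0=8\sin^2\theta$. Since $\|X\|^2$ is polynomially bounded, an approximation scheme would distinguish the last two cases.

**Corollary 2.1.** *For $0<\gamma<1$ and $\rho>\rho^*(\gamma)$, it is coNP-hard to decide whether a $(\gamma,\rho)$-regular local minimizer is global. Unless P = NP, there is no approximation scheme for the instances whose global minimizers are all $(\gamma,\rho)$-regular.*

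### 5.6. Interpretation

Three guarantees end on the same curve: tightness of the SDP, global optimality of regular local minimizers, and efficient certification. Unless NP = coNP, no polynomial-time checkable certificate covers all $(\gamma,\rho)$-regular global minimizers for any $\gamma<1$ and $\rho>\rho^*(\gamma)$. This includes polynomial-size dual certificates from relaxations with determinant constraints or higher moments.

The construction uses both effects observed experimentally in [8]. Missing data allow many gadgets to buckle almost independently. Thin views make buckling in the third dimension almost as cheap as buckling in the fourth, so that a failure of the relaxation becomes an ambiguity of the original problem. The thickness $\tau$ does not depend on the instance size, but it tends to zero as $\rho$ approaches $\rho^*(\gamma)$.

## 6. An Alternative Relaxation for Dense Visibility

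We now show that dense visibility permits efficient approximation beyond $\rho^*$. Suppose that $\lambda_2(L)\ge\lambda m$ for a fixed $\lambda>0$. Complete data satisfy this with $\lambda=1$. Suppose also that some unknown global minimizer $R$, with scene $Y$, satisfies (3) with $\rho=1$. We guess the scene along a few directions and solve an SDP for the rest. Enumerating a low-dimensional eigenspace in this way is an idea from algorithms for unique games; see [1].

### 6.1. Isolating the Unstable Directions

Put $u_j=X_j^TR_j^Tr_j$ and $v_j=Y_j^Tr_j$. Condition (3) gives $|u_j-v_j|\le|v_j|$, that is, $r_j^TC_jr_j=\langle u_j,v_j\rangle\ge|u_j|^2/2$. Let $P_j\preceq\Theta_j$ be the orthogonal projection onto the row space of $X_j$, which is known from the data. Minimizing over $u_j$ in this row space gives

$$Q(z,r)\ge z^T\Big(L-2\sum_jP_j\Big)z.$$

The matrix $(L^\dagger)^{1/2}(\sum_jP_j)(L^\dagger)^{1/2}$ has eigenvalues in $[0,1]$ and trace at most $3m/\lambda_2(L)\le3/\lambda$. So it has $k\le12/\lambda$ eigenvalues above $\frac14$. Let $U$ hold corresponding orthonormal eigenvectors, and set $B=L^{1/2}U$. Then

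$$\sum_jP_j\preceq\tfrac13L+BB^T,\qquad BB^T\preceq2L.$$

Both inequalities hold with room to spare, so a rational approximation of $B$ with zero column sums also satisfies them. We obtain

$$Q(z,r)\ge\tfrac13z^TLz-2|B^Tz|^2.\tag{15}$$

### 6.2. Enumeration and Rounding

Let $\delta^2=\varepsilon\|X\|^2/30$ with $0<\varepsilon<1$. Since $\|YB\|\le2\|X\|$, a grid of $(2/\varepsilon)^{O(k)}$ matrices, up to a factor depending on $k$, contains some $V\in\mathbb R^{3\times k}$ with $\|V-YB\|\le\delta$. For each grid point $V$, minimize

$$\sum_{j=1}^m\|Z\Theta_j-O_jX_j\|^2+4\|ZB-O_0V\|^2\tag{16}$$

to additive accuracy $\delta^2$. The variables are $Z\in\mathbb R^{d\times n}$ and matrices $O_0,\dots,O_m\in\mathbb R^{d\times3}$ with orthonormal columns, where $d=3(m+1)$. The optimal $Z$ is linear in $O=[O_0\cdots O_m]$, so (16) is an SDP in $O^TO$. Set $\hat Y=O_0^TZ$, and compute $\hat R$ by optimally rotating each view onto $\hat Y$. Return the best $\hat R$ over the grid.

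Consider the good grid point, and let $Z'=Z-O_0Y$. Apply part 3 of Lemma 2, shift each row using part 2, and use (15). The first term of (16) is then at least

$$f^*+\tfrac13\|Z'\|_L^2-2\|Z'B\|^2.$$

The second term equals $4\|Z'B+O_0(YB-V)\|^2$, which is at least $2\|Z'B\|^2-4\delta^2$. The true solution, with $O_0$ the inclusion of $\mathbb R^3$, has value at most $f^*+4\delta^2$. Hence $\|Z'\|_L^2\le27\delta^2$.

Finally $\hat Y-Y=O_0^TZ'$, and $\hat R$ fits $\hat Y$ at least as well as $R$ does. By (2), $f(\hat R)\le f^*+27\delta^2$. This leaves $3\delta^2$ for numerical rounding.

**Theorem 3.** *For every fixed $\lambda>0$ there is an approximation scheme for the instances that satisfy $\lambda_2(L)\ge\lambda m$ and have a global minimizer with relative residual at most 1.*

### 6.3. Sharpness with No Missing Data

**The relaxation stops at $\sqrt3/2$.** Take five points, and use an orthonormal basis of the zero-sum subspace of $\mathbb R^5$. Index four views by $u\in\{\pm e_1,\pm e_2\}$, and for $\beta>0$ set

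$$X_u=[A_u,\ \beta u],\qquad A_{\pm e_1}=\operatorname{diag}(\tfrac12,\tfrac32,1),\qquad A_{\pm e_2}=\operatorname{diag}(\tfrac32,\tfrac12,1).$$

The identity rotations give $Y=[I,0]$ and $C_u=A_u$. They form a KKT point with relative residual $\sqrt{1/4+\beta^2}$. After shifting $z$ to $\zeta e_4$, we have

$$Q=\sum_u(r_u-2\beta\zeta u)^TA_u(r_u-2\beta\zeta u)+4(1-2\beta^2)\zeta^2.\tag{17}$$

At $\beta^2=\frac12$ the matrix $M_\Lambda$ is positive semidefinite. Its kernel consists of the vectors $r_u=w+\zeta u$ with $w\in\mathbb R^3$ and $\zeta\in\mathbb R$. The rows of any global minimizer lie in this kernel, so its blocks have the form $T+pu^T$ for a matrix $T$ and a vector $p$. The blocks for $u$ and $-u$ differ by $2pu^T$. Two rotations never differ by a matrix of rank one, so $p=0$. The minimizer is thus unique up to a common rotation.

The Hessian in a tangent direction $\Omega=[\Omega_u]$, with skew-symmetric blocks, is $2\operatorname{tr}(\Omega M_\Lambda\Omega^T)$. No skew-symmetric matrix has rank one. By the same argument, the Hessian vanishes only along common rotations.

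After fixing one rotation, we therefore have a unique, nondegenerate minimizer on a compact manifold. It remains stationary for all $\beta$, so it remains the unique global minimizer when $\beta^2$ is slightly above $\frac12$. There (17) takes negative values, and by Lemmas 1 and 2 the relaxation is not tight.

**Approximation stops at 1.** Take the instances of Theorem 2 for any one admissible pair of parameters. The entries of $M$ are polynomially bounded, because $0\preceq-M\preceq\operatorname{diag}(X_jX_j^T)$. The upper bound follows by minimizing $\sum_j|\Theta_jz-X_j^Tr_j|^2\ge0$ over $z$.

Construct matrices $B_1,\dots,B_m$ with $B_iB_j^T=-M_{i,j}$ for $i\ne j$. To do so, give each pair $i<j$ three columns, in which $B_i$ equals $-M_{i,j}$, $B_j$ equals $I$, and all other matrices vanish.

Now form $2m$ complete views, $X_j'=[0,B_j]$ and $X'_{m+j}=[2hI,0]$ for $j\le m$. Center each by appending the negatives of its columns. Up to a constant, the new cost is

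$$\frac1mf(R_1,\dots,R_m)+\frac{4h^2}{m}\Big(3m^2-\Big\|\sum_jR_{m+j}\Big\|^2\Big).$$

The second term is nonnegative, and it vanishes exactly when all $R_{m+j}$ equal one rotation $R_0$.

At a global minimizer, omitting the appended columns, the scene is $[hR_0,*]$. Each residual is $[\pm hR_0,*]$, where the second block has norm at most $2\max_j\|B_j\|$. The scene has rank 3, and the squared relative residual is at most $1+4\max_j\|B_j\|^2/h^2$. For any fixed $\rho>1$, a polynomially bounded integer $h$ makes this at most $\rho^2$. An additive error $e$ for the new instance gives error at most $me$ for the original one, and $\|X'\|^2$ is polynomially bounded. An approximation scheme would therefore decide MAX-CUT.

**Theorem 4 (No Missing Data).**

1. *For every $\rho>\sqrt3/2$ there is a complete instance with four views and five points whose global minimizers have $YY^T=I$ and relative residual at most $\rho$, and whose relaxation is not tight.*
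2. *For every $\rho>1$, unless P = NP, there is no approximation scheme for the complete instances whose global minimizers are all $(1,\rho)$-regular.*

## 7. Conclusions

We have found the exact worst-case residual tolerance of the SDP relaxation of PSR as a function of the gap. For every gap below 1, the same curve is also the limit of efficient certification unless NP = coNP. In terms of these two parameters, the closed-form dual certificate of [8] is therefore best possible.

Missing data change the computational threshold abruptly. Instances with gap arbitrarily close to 1 are already hard at relative residual $\sqrt3/2$, whereas complete instances can be approximated efficiently up to 1.

Our lower bound uses thin views and repeated points and views. It does not rule out better guarantees under additional geometric assumptions or random noise.
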